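# Optimal Representations Beyond Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained on one domain is often used on another, and a good representation should make this harmless. Ruan, Dubois and Maddison (2022) characterized such representations assuming generalized covariate shift, a set of Bayes predictions shared by all domains, and infinite source data. We remove these three restrictions on finite spaces. We introduce the *depth* $k$ of a family of domains, which is computable by linear programming. For standard losses, source risk minimizers can be made to attain the target Bayes risk exactly when $k=0$, and to approach it exactly when $k<\infty$. The earlier theorem lies within the case $k=0$. We then characterize nearly optimal representations for $n$ source samples and determine the optimal excess risk. For squared loss and $1\le k<\infty$ it is $\Theta(n^{-2/(k+3)})$, under a mild condition on noiseless labels, and all these exponents occur under ordinary covariate shift. For classification there are exactly four rates: $e^{-\Theta(n)}$, $(C^*+o(1))\log n/n$ with an explicit $C^*$, $\Theta(\sqrt{\log n/n})$, and $\Theta(1)$.

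## 1 Introduction

Domain generalization (DG) asks for predictors that remain accurate when the test distribution differs from the training distribution. One strategy is to encode the inputs so that every source risk minimizer also does well on the target. Ruan et al. (2022, Theorem 1) proved that the optimal encoders are those that minimize the Bayes risk while giving the representation the same support in every domain.

Their theorem needs the Bayes predictor to be optimal in every domain, and every Bayes prediction to occur in every domain. For log-loss, the second requirement means that all domains contain exactly the same set of conditional label distributions. The theorem also concerns only exact optima and population risks, two limitations that its authors leave open.

We find the necessary and sufficient condition behind these assumptions. An encoder can teach a source a prediction that the source never makes, by mixing in small amounts of other inputs. Domains share inputs, so these mixtures may have to be added at several scales. The number of scales determines both whether the Bayes risk is reachable and how much data it takes. Our contributions are:

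- an exact condition for attaining the Bayes risk, and one for approaching it (Theorem 1);
- a polynomial-time test of these conditions, and NP-hardness of the optimal risk when they fail (Proposition 1);
- objectives that bound the finite-sample risk of every encoder from above and below (Theorems 2 and 3);
- the optimal rate for each fixed family of domains, with lower bounds over all encoders (Theorems 2 and 3).

## 2 Background: idealized domain generalization

A domain $d\in\mathcal D$ is a distribution $p_d$ over inputs $x\in\mathcal X$ and labels $y\in\mathcal Y$. These three spaces are finite. An encoder draws a representation $Z$ from $X$, in a countable space $\mathcal Z$ and in the same way in every domain. We write $e_z(x):=p(z\mid x)$. A predictor $h:\mathcal Z\to\Gamma$ has risk $R^d_h:=\mathbb E_{p_d}[\ell(Y,h(Z))]$.

The source and target $(s,t)$ are drawn from a distribution $\pi$ with $\pi_{\min}:=\min_{s,t}\pi(s,t)>0$. Let $p:=\sum_{s,t}\pi(s,t)p_t$ be the average target. Under $p$, let $R[Y|X]$ and $R[Y|Z]$ be the Bayes risks from $X$ and from $Z$, and let $f^*$ be the Bayes predictor from $X$. Put $\Gamma^*:=f^*(\mathcal X)$ and $\mathcal X_\gamma:=\{x:f^*(x)=\gamma\}$.

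The *idealized DG (IDG) risk* of Ruan et al. (2022) is the expected target risk of the worst source population risk minimizer. They assume:

1. *Generalized covariate shift (GCS):* $f^*(x)$ is the unique best prediction at $x$ in every domain containing $x$.
2. *Invariance of Bayes predictions:* every domain gives positive mass to every $\mathcal X_\gamma$ with $\gamma\in\Gamma^*$.

They prove that an encoder then minimizes the IDG risk if and only if it minimizes $R[Y|Z]$ subject to $Z$ having the same support in all domains. The minimum is $R[Y|X]$.

## 3 Optimal representations for general shifts

Formal assumptions are in Appendix A and all proofs are in Appendix B.

### 3.1 Defining optimal representations at every sample size

**Definition 1.** Let $\mathcal H_{s,n}$ be the set of empirical risk minimizers for $n$ i.i.d. pairs $(Z_i,Y_i)$ from source $s$. Let $\mathcal H_{s,\infty}$ be the set of population risk minimizers. The *excess IDG risk* and its infimum over encoders are
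$$\mathcal E_n(Z):=\mathbb E\Big[\sup_{h\in\mathcal H_{s,n}}R^t_h\Big]-R[Y|X],\qquad \mathcal E_n^*:=\inf_{p(z|x)}\mathcal E_n(Z),$$
where the expectation is over $(s,t)$ and the sample.

The case $n=\infty$ is the original problem. To make $R[Y|X]$ the right benchmark, we assume throughout that knowing the source does not change the best prediction for the random target. That is,
$$\Delta_s(x,\gamma):=\sum_{t,y}\pi(s,t)\,p_t(x,y)\big[\ell(y,\gamma)-\ell(y,f^*(x))\big]>0\quad\text{for all }s,\ x,\ \gamma\ne f^*(x).\tag{1}$$
GCS implies (1). If source and target are drawn independently, (1) says only that $f^*$ is unique, so **the domains can be otherwise arbitrary**. We write $\Delta:=\sum_s\Delta_s$.

We call three kinds of loss *standard*:

- *finite losses*, where $\Gamma$ is finite and $\ell<\infty$, such as the 0-1 loss;
- *squared loss*, where $\mathcal Y\subset\mathbb R^m$ and $\Gamma$ is its convex hull, which includes the Brier score;
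- *log-loss*, where $\Gamma$ is the simplex over $\mathcal Y$.

### 3.2 Characterizing when the Bayes risk can be reached

A *weighting* is a function $w:\mathcal X\to[0,\infty)$. It gives domain $d$ the weighted risk
$$L_d(w,\gamma):=\sum_{x,y}w(x)p_d(x,y)\ell(y,\gamma).$$

**Definition 2 (Depth).** A *ladder* of length $K$ for $\gamma\in\Gamma^*$ is a sequence of weightings $w_0=\mathbf 1_{\mathcal X_\gamma},w_1,\dots,w_K$ such that, in lexicographic order,
$$\big(L_d(w_j,\gamma)\big)_{j=0}^K<\big(L_d(w_j,\gamma')\big)_{j=0}^K\quad\text{for all }d\in\mathcal D,\ \gamma'\ne\gamma.$$
Let $k_\gamma$ be the least length of a ladder for $\gamma$, or $\infty$ if none exists. The *depth* is $k:=\max_{\gamma\in\Gamma^*}k_\gamma$.

For intuition, take squared loss, binary labels, and inputs $x^+,x^-,x^\circ$ with label means $3/4,1/4,1/2$. One domain is uniform on all three inputs and another is uniform on $x^\pm$. The second domain lacks the Bayes prediction $1/2$. Suppose that each of $x^\pm$ is sent to the symbol of $x^\circ$ with probability $\varepsilon$. That domain then learns to predict $1/2$ there, at cost $O(\varepsilon)$. This is a ladder of length one.

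If only $x^+$ is sent there, the supports still match and $R[Y|Z]$ is still nearly minimal, but the learner predicts $3/4$. So the proportions matter. Longer ladders are needed when domains demand conflicting proportions.

**Theorem 1.**

**(a)** *For any loss, $\mathcal E_\infty(Z)\ge0$. Equality holds if and only if $R[Y|Z]=R[Y|X]$ and, at every $z$ in the support of $Z$, all domains have the same unique risk-minimizing prediction. Such an encoder exists if and only if $k=0$.*

**(b)** *For standard losses, $\mathcal E^*_\infty=0$ if and only if $k<\infty$.*

Part (a) contains the theorem of Ruan et al. Their assumptions give $k=0$. If $R[Y|Z]=R[Y|X]$, then $f^*$ is constant on the support of each $e_z$. Under GCS, this constant is the unique minimizer for every domain that gives $z$ positive mass, while every prediction is a minimizer for the other domains. The second condition in (a) thus reduces to support match.

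Part (b) identifies a new regime. For $1\le k<\infty$, the Bayes risk can be approached although no optimal encoder exists. Under GCS, approaching it even requires giving up some label information. Indeed, some domain misses some $\mathcal X_\gamma$, and if $R[Y|Z]=R[Y|X]$ that domain sees none of the symbols used for $\mathcal X_\gamma$.

At infinite depth, no efficiently computable formula for the optimal risk should be expected.

**Proposition 1.** *For standard losses and rational data, $k$ is computable in polynomial time. Computing $\mathcal E_\infty^*$ is NP-hard, even for the 0-1 loss with three labels under ordinary covariate shift.*

## 4 Optimal representations for finite samples

Asymptotic statements hold as $n\to\infty$ with the domains, $\pi$ and the loss fixed. The encoder may depend on $n$.

### 4.1 Squared loss and log-loss

Scale $\mathcal Y$ to have diameter one. Let $\mu(z):=\mathbb E_p[Y|z]$, $\mu_d(z):=\mathbb E_{p_d}[Y|z]$ and $V_d(z):=\mathbb E_{p_d}[\|Y-\mu_d(z)\|^2\mid z]$. If $p_d(z)=0$, set $\mu_d(z):=\mu(z)$ and $V_d(z):=0$. Define
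$$\kappa_d(z):=\frac{V_d(z)}{1+np_d(z)}+(1-p_d(z))^n,$$
read as $\mathbf 1\{p_d(z)=0\}$ when $n=\infty$. Our objective is
$$J_n(Z):=\sum_{d}\Big(\underbrace{R[Y|Z]-R[Y|X]}_{\text{discrimination}}+\underbrace{\mathbb E_p\|\mu_d(Z)-\mu(Z)\|^2}_{\text{agreement}}+\underbrace{\mathbb E_p\,\kappa_d(Z)}_{\text{coverage}}\Big).$$
Coverage is the finite-sample form of support match. Agreement is the term that the example above shows to be necessary.

**Theorem 2.** *Consider squared loss.*

**(a)** *For every encoder and every $1\le n\le\infty$,*
$$\tfrac{\pi_{\min}}{12}\,J_n(Z)\le\mathcal E_n(Z)\le4J_n(Z).$$

**(b)** *Suppose that $p_d(y|x)=1$ implies $f^*(x)=y$. This holds under GCS, and also whenever all labels are noisy. Then*
$$\mathcal E_n^*=\begin{cases}e^{-\Theta(n)}&k=0\text{ and }Y=f^*(X)\text{ a.s.},\\ \Theta(1/n)&k=0\text{ otherwise},\\ \Theta\big(n^{-2/(k+3)}\big)&1\le k<\infty,\\ \Theta(1)&k=\infty.\end{cases}$$
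*Every finite $k\ge1$ occurs with binary labels and $2k$ domains under ordinary covariate shift.*

**(c)** *Suppose that all $p_d(y|x)$ exceed some $\tau>0$. For log-loss with predictions restricted to $\{\gamma:\min_y\gamma_y\ge\tau\}$, the excess IDG risk of every encoder is within constant factors of its excess IDG risk for the Brier score. The rates in (b) therefore apply.*

The constants in (a) do not depend on $\mathcal X$, $\mathcal Z$, $n$ or the distributions $p_d$. Hence an encoder is optimal up to a constant factor if and only if it minimizes $J_n$ up to a constant factor.

The exponent in (b) has a simple origin. To keep the excess risk at $\varepsilon$, the first added weighting can have mass of order $\varepsilon$, and each later one must be smaller by a factor $\sqrt\varepsilon$. Some source then sees only about $n\varepsilon^{(k+1)/2}$ examples of a needed symbol, and it requires $1/\varepsilon$ of them. The lower bound shows that no encoder avoids this.

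### 4.2 Classification and other finite losses

For $\gamma'\ne\gamma$, define
$$I_{d,\gamma,\gamma'}(w):=\sup_{\theta\ge0}\sum_{x,y}w(x)p_d(x,y)\Big(1-e^{-\theta[\ell(y,\gamma')-\ell(y,\gamma)]}\Big).$$
For the 0-1 loss this equals $(\sqrt u-\sqrt{u'})_+^2$, where $u,u'$ are the weighted masses of labels $\gamma,\gamma'$ in domain $d$. Put $I_\gamma:=\min_{d,\gamma'\neq\gamma}I_{d,\gamma,\gamma'}$. The objective is now
$$J'_n(Z):=\mathbb E_p\exp\big(-nI_{f^*(X)}(e_Z)\big).$$

The *ties* of $\gamma\in\Gamma^*$ are
$$T_\gamma:=\{(d,\gamma'):\gamma'\ne\gamma,\ L_d(\mathbf 1_{\mathcal X_\gamma},\gamma')=L_d(\mathbf 1_{\mathcal X_\gamma},\gamma)\}.$$
A tie is *noisy* if $\ell(y,\gamma')\ne\ell(y,\gamma)$ for some $y$ with $p_d(\mathcal X_\gamma,y)>0$. Under GCS, ties come only from domains that miss $\mathcal X_\gamma$, so none is noisy.

**Theorem 3.** *For a finite loss, $k\in\{0,1,\infty\}$. There are constants $c,C>0$ such that, for all encoders and all finite $n$,*
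$$c\,\big(J'_{2n}(Z)-e^{-n}\big)\le\mathcal E_n(Z)\le C J'_n(Z).$$
*Moreover,*
$$\mathcal E_n^*=\begin{cases}e^{-\Theta(n)}&k=0,\\ (C^*+o(1))\log n/n&k=1\text{ and no tie is noisy},\\ \Theta\big(\sqrt{\log n/n}\big)&k=1\text{ and some tie is noisy},\\ \Theta(1)&k=\infty.\end{cases}$$
*All four cases occur. In the second, the constant is positive, finite, and equal to*
$$C^*=\sum_{\gamma\in\Gamma^*}\ \inf_{w\ge0}\Big\{\sum_xw(x)\Delta(x,\gamma)\ :\ I_{d,\gamma,\gamma'}(w)\ge1\ \text{ for all }(d,\gamma')\in T_\gamma\Big\}.\tag{2}$$

Equation (2) is the finite-sample counterpart of minimizing risk under support match. It minimizes the risk added by mixing, subject to giving every undecided source enough evidence.

## 5 Related work

**Provably robust representations.** The closest work is Ruan et al. (2022). We use their framework, and our proof of Theorem 1(a) adapts theirs, including the encoder $Z=f^*(X)$ that they credit to Dubois et al. (2020). Ben-David et al. (2010) and Johansson et al. (2019) give upper bounds on target risk. Wu et al. (2020) decompose the population target risk into source risk, a conditional label divergence and a covariate term. Vuong et al. (2025) give separate necessary conditions and sufficient conditions in a causal model with infinite data. Agreement of optimal predictions across domains is the principle of invariant risk minimization (Arjovsky et al., 2019). For squared loss, the requirement that a ladder places on $w_0$ is multi-domain calibration of $f^*$ (Wald et al., 2021). We know of no earlier version of Theorem 1(b), Theorem 2 or Theorem 3.

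**Information design.** An encoder can be viewed as a public signal sent to receivers with different priors (Kamenica and Gentzkow, 2011; Alonso and Câmara, 2016). Perturbing a signal to make preferences strict is a known device (Chen and Lin, 2023; Lipnowski et al., 2024). Hardness of public persuasion is also known (Dughmi and Xu, 2017), and Proposition 1 is an analogue for IDG. Probine et al. (2025) study a single receiver who estimates the signal from samples. They prove an $O(n^{-1/2})$ loss bound for fixed signals and sample lower bounds for a family of games. Our rates are matching for each instance, and the hierarchy of exponents requires several receivers.

**Tools.** Ladders are a form of lexicographic probability system (Blume et al., 1991). Their construction resembles facial reduction (Borwein and Wolkowicz, 1981), whose length controls error bounds in conic programming (Sturm, 2000). Lemma 6 combines classical exponential tilting with the fourth moment method (Berger, 1997).

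## 6 Conclusion

The depth of a family of domains decides whether a representation can give source risk minimizers the target Bayes risk. It also governs how many source samples are needed. Support match with minimal risk is the answer at depth zero, under GCS and with infinite data.

Some limitations remain. The results at positive depth use finite spaces, and the constants in the rates depend on the instance. As in the original framework, the encoder is chosen with knowledge of all domains and the learner minimizes risk over all predictors. Our lower bounds concern this learner and do not apply to arbitrary learning algorithms.

# Appendix

## A Preliminaries

### A.1 Notation

We discard symbols with $e_z\equiv0$. The mass of a weighting is $m_d(w):=\sum_xw(x)p_d(x)$, so $m_d(e_z)=p_d(z)$. Note that $p_d\le p/\pi_{\min}$.

Let $A_{s,z}\subseteq\Gamma$ be the set of predictions that minimize the empirical risk of source $s$ at symbol $z$, or its population risk if $n=\infty$. It equals $\Gamma$ when the source does not see $z$.

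Positive constants $c,C$ may change between occurrences. They never depend on $n$, $\varepsilon$ or the encoder.

### A.2 Assumptions

1. The spaces $\mathcal X,\mathcal Y,\mathcal D$ are finite, the marginals of $p$ have full support, and $\pi_{\min}>0$.
2. The loss takes values in $[0,\infty]$. Every label distribution has a best prediction, whose expected loss is finite.
3. Condition (1) holds.
4. $\mathcal Z$ is countable and $|\mathcal Z|>|\Gamma^*|\ge2$.

The proof of Theorem 1(a) needs only $|\mathcal Z|\ge|\Gamma^*|$. It also applies unchanged to countable spaces, provided that $\pi$ has full support and some constant prediction has finite risk under $p$.

## B Proofs

### B.1 Lemmas for all losses

**Lemma 1.** *Let*
$$G_n:=\sum_{s,z}\mathbb E\sup_{\gamma\in A_{s,z}}\sum_xe_z(x)\Delta_s(x,\gamma).$$
*Then $\mathcal E_n\ge G_n\ge0$, and $\mathcal E_n=G_n$ if all $A_{s,z}$ are singletons. If $\ell\le B$, then*
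$$\mathcal E_n\le G_n+B\sum_{s,z}p(z)\Pr(|A_{s,z}|>1).$$
*For finite $n$, every encoder has $\mathcal E_n\ge ce^{-Cn}$.*

*Proof.* The minimal source risk is finite and splits over symbols, so $\mathcal H_{s,n}=\prod_zA_{s,z}$. Hence
$$\mathcal E_n+R[Y|X]=\sum_{s,z}\mathbb E\sum_t\pi(s,t)\sup_{\gamma\in A_{s,z}}L_t(e_z,\gamma).$$
Moving the supremum outside the sum over $t$ cannot increase a term. It changes nothing for a singleton. Otherwise it loses at most $B\sum_t\pi(s,t)p_t(z)\le Bp(z)$. Subtracting $R[Y|X]$ and using $\sum_ze_z=1$ gives $G_n$.

For the last claim, fix $s$ and $y$ with $p_s(y)>0$, and let $\gamma_y$ minimize $\ell(y,\cdot)$. With probability $p_s(y)^n$ all sampled labels equal $y$, and then $\gamma_y\in A_{s,z}$ for every $z$. So $G_n\ge p_s(y)^n\sum_x\Delta_s(x,\gamma_y)$. The sum is positive because $f^*$ is not constant. ∎

**The ladder encoder.** A ladder remains a ladder if we append weightings, or rescale any $w_j$ with $j\ge1$ by a positive number. If $k<\infty$, we can therefore choose ladders $(w_j^\gamma)$ of any common length $K\ge\max(k,1)$ with $\sum_\gamma\sum_{j\ge1}w_j^\gamma\le1/2$. For $0<\varepsilon<1/2$, define an encoder with symbols $\Gamma^*\cup\{\bot\}$ by
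$$e_\gamma:=\sum_{j=0}^K\alpha_jw_j^\gamma,\qquad e_\bot:=1-\sum_\gamma e_\gamma,\qquad \alpha_0:=1-\varepsilon,\quad\alpha_j:=\varepsilon^{(j+1)/2}\ \ (j\ge1).\tag{3}$$
It satisfies $\varepsilon/2\le e_\bot\le\varepsilon$, $\ \Pr(Z\ne f^*(x)\mid x)\le\varepsilon$, and $\alpha_{j+1}/\alpha_j\le2\sqrt\varepsilon$.

### B.2 Lemmas for squared loss

Put $b_d(z):=\mathbb E_p[\|\mu_d(z)-f^*(X)\|^2\mid z]$. Since $\mu(z)=\mathbb E_p[f^*(X)|z]$ and $R[Y|Z]-R[Y|X]=\mathbb E_p\|\mu(Z)-f^*(X)\|^2$, we have
$$J_n=\sum_z\sum_dp(z)\big(b_d(z)+\kappa_d(z)\big).\tag{4}$$

**Lemma 2.** $\frac{\pi_{\min}}{12}J_n\le G_n\le\mathcal E_n\le4J_n$.

*Proof.* By (1), $\Delta_s(x,\gamma)=q_s(x)\|\gamma-f^*(x)\|^2$, where $q_s(x):=\sum_t\pi(s,t)p_t(x)$ lies in $[\pi_{\min}p(x),p(x)]$.

Fix $s,z$ and a finite $n$, and abbreviate $b=b_s(z)$, $V=V_s(z)$, $\kappa=\kappa_s(z)$. Let $N\sim\mathrm{Bin}(n,p_s(z))$ count the occurrences of $z$. Put $u:=\Pr(N=0)$ and $v:=V\,\mathbb E[N^{-1};N\ge1]$.

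Given $N\ge1$, the unique minimizer is the sample mean, which has mean $\mu_s(z)$ and variance $V/N$. If $N=0$, the supremum of $\mathbb E_p[\|\gamma-f^*(X)\|^2|z]$ over $\Gamma$ lies in $[1/4,1]$. For the lower value, average over two labels at distance one. Thus the $(s,z)$ term of $G_n$ is at least
$$\pi_{\min}\,p(z)\,[u/4+(1-u)b+v],$$
and the $(s,z)$ term of the upper bound in Lemma 1 is at most $p(z)[2u+b+v]$.

Jensen's inequality and the binomial bound $\mathbb E(1+N)^{-1}\le\min\{1,1/(np_s(z))\}$ give
$$\frac1{1+np_s(z)}\le\mathbb E\frac1{1+N}\le\frac2{1+np_s(z)}.$$
Since $b,V\le1$, the left inequality gives $b+\kappa\le3u+(1-u)b+v$. Since $1/N\le2/(1+N)$ for $N\geq1$, the right one gives $2u+b+v\le4(b+\kappa)$. Summing proves the claim. For $n=\infty$, use the same argument with $u=\mathbf 1\{p_s(z)=0\}$ and $v=0$. ∎

Fix $\gamma\in\Gamma^*$ and let $M_d(w):=\sum_{x,y}w(x)p_d(x,y)(y-\gamma)$. If $m_d(w)=0$, then $L_d(w,\cdot)\equiv0$. Otherwise its unique minimizer is $\gamma+M_d(w)/m_d(w)$. So a sequence starting at $w_0=\mathbf 1_{\mathcal X_\gamma}$ is a ladder exactly when
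$$\text{each }d\text{ has a first index }j\text{ with }m_d(w_j)>0,\text{ and }M_d(w_j)=0\text{ at that index.}\tag{5}$$
Let $\mathcal D_1:=\{d:m_d(w_0)=0\}$ and, for $j\ge1$,
$$\mathcal K_j:=\{w\ge0:M_d(w)=0\ \ \forall d\in\mathcal D_j\},\qquad\mathcal D_{j+1}:=\{d\in\mathcal D_j:m_d(w)=0\ \ \forall w\in\mathcal K_j\}.$$

**Lemma 3.** *If some $M_d(w_0)\ne0$, then $k_\gamma=\infty$. Otherwise $k_\gamma=\inf\{j\ge0:\mathcal D_{j+1}=\emptyset\}$. Moreover, there is $H\geq1$ such that*
$$\sum_{d\in\mathcal D_{j+1}}m_d(w)\le H\sum_{d\in\mathcal D_j}\|M_d(w)\|\qquad\text{for all }w\ge0,\ j\ge1.\tag{6}$$

*Proof.* The first claim follows from (5). Assume now that all $M_d(w_0)=0$.

Suppose $\mathcal D_{K+1}=\emptyset$. Each $\mathcal K_j$ is closed under addition, so it contains a $w_j$ with $m_d(w_j)>0$ for all $d\in\mathcal D_j\setminus\mathcal D_{j+1}$. For such a $d$, the first index of positive mass is $j$, and $M_d(w_j)=0$. Thus $(w_0,\dots,w_K)$ is a ladder.

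Conversely, take a ladder of length $K$. We show by induction on $j\le K+1$ that $m_d(w_i)=0$ for all $d\in\mathcal D_j$ and $i<j$. This holds for $j=1$. If it holds for some $j\le K$, then (5) gives $M_d(w_j)=0$ for all $d\in\mathcal D_j$. So $w_j\in\mathcal K_j$, and $m_d(w_j)=0$ for $d\in\mathcal D_{j+1}$. This completes the induction, and (5) then forces $\mathcal D_{K+1}=\emptyset$.

The left side of (6) is linear in $w$ and vanishes on $\mathcal K_j$. By Farkas' lemma, there are vectors $\lambda_d$ such that it is at most $\sum_{d\in\mathcal D_j}\langle\lambda_d,M_d(w)\rangle$ for all $w\ge0$. Only finitely many different sets $\mathcal D_j$ occur, so one $H$ works for all $j$. ∎

**Lemma 4.** *The encoder (3) satisfies $\|\mu_d(\gamma)-\gamma\|\le C\sqrt\varepsilon$ for all $d$ and $\gamma\in\Gamma^*$. For every $n\le\infty$,*
$$J_n\le C\Big(\varepsilon+\frac1{n\varepsilon^{(K+1)/2}}\Big).$$

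*Proof.* Let $j$ be the index of $d$ in (5). Then $m_d(e_\gamma)\ge c\alpha_j\ge c\varepsilon^{(K+1)/2}$. Only the weightings after $w_j$ contribute to $M_d(e_\gamma)$, so $\|M_d(e_\gamma)\|\le C\sqrt\varepsilon\,\alpha_j$. This proves the first claim.

Since $\Pr(Z\ne f^*(X))\le\varepsilon$, the terms $b_d$ and the symbol $\bot$ contribute $O(\varepsilon)$ to (4). Finally, $(1-q)^n\le1/(1+nq)$ gives $\kappa_d(\gamma)\le2/(1+n\,m_d(e_\gamma))$. ∎

The next lemma shows that every good encoder has a symbol as rare as those of the ladder encoder.

**Lemma 5.** *There is $r_0>0$ with the following property. If some encoder has $r:=J_n<r_0$ for some $n\le\infty$, then $k<\infty$. If also $k\ge1$, there are $\gamma\in\Gamma^*$, a domain $d$ with $p_d(\mathcal X_\gamma)=0$, and a symbol $z$ such that*
$$\|\mu_d(z)-\gamma\|^2\le Cr,\qquad\kappa_d(z)\le Cr,\qquad0<p_d(z)\le Cr^{(k+1)/2}.$$

*Proof.* Let $\eta$ be the least distance between distinct elements of $\Gamma^*$. Fix $\gamma\in\Gamma^*$.

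*Step 1: calibration.* Fix $d$ and put $W:=\mu_d(Z)$. By (4), $\mathbb E_{p_d}\|W-f^*(X)\|^2\le r/\pi_{\min}$. The event $U:=\{\|W-\gamma\|<\eta/2\}$ depends only on $Z$, so $\mathbb E_{p_d}[(Y-W)\mathbf 1_U]=0$. Therefore
$$M_d(w_0)=\mathbb E_{p_d}\big[(Y-W)(w_0(X)-\mathbf 1_U)\big]+\mathbb E_{p_d}\big[(W-f^*(X))w_0(X)\big].$$
The indicators $w_0(X)$ and $\mathbf 1_U$ differ only if $\|W-f^*(X)\|\ge\eta/2$. Markov's inequality and Cauchy–Schwarz give $\|M_d(w_0)\|\le C(r+\sqrt r)$. The vectors $M_d(w_0)$ are finitely many and do not depend on the encoder. For small enough $r_0$, they must all vanish.

*Step 2: choosing a symbol.* Write (4) as $r=\sum_zr_z$ and fix $x_0\in\mathcal X_\gamma$. Since $\sum_ze_z(x_0)=1$, some $z$ has $e_z(x_0)>0$ and $r_z\le re_z(x_0)$. Put $\rho:=r/\min_xp(x)$. Keeping only the contribution of $x_0$ to $r_z$ gives
$$\|\mu_d(z)-\gamma\|^2\le\rho\quad\text{and}\quad\kappa_d(z)\le\rho\qquad\text{for all }d.$$
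For small $r_0$ we have $\rho<1$ and $\sqrt\rho\le\eta/2$. The first of these forces $p_d(z)>0$. The second gives $\|\mu_d(z)-f^*(x)\|\ge\eta/2$ for $x\notin\mathcal X_\gamma$. Together with $r_z\le r$, this yields $e_z(x)\le4\rho/\eta^2$ for all such $x$.

*Step 3: iterating (6).* Put $\sigma_j:=\sum_{d\in\mathcal D_j}p_d(z)$. Domains in $\mathcal D_1$ miss $\mathcal X_\gamma$, so $\sigma_1\le C\rho$. Since $\|M_d(e_z)\|\le\sqrt\rho\,p_d(z)$, inequality (6) gives
$$\sigma_{j+1}\le H\sqrt\rho\,\sigma_j.$$
For small $r_0$ we have $H\sqrt\rho<1$. As $\sigma_j>0$ whenever $\mathcal D_j\ne\emptyset$, the sets $\mathcal D_j$ shrink strictly until they are empty. Lemma 3 gives $k_\gamma<\infty$, and $\gamma$ was arbitrary.

If $k\ge1$, choose $\gamma$ with $k_\gamma=k$. Then $\mathcal D_k\neq\emptyset$, and any $d\in\mathcal D_k$ has $p_d(z)\le(H\sqrt\rho)^{k-1}\sigma_1\le Cr^{(k+1)/2}$. ∎

### B.3 Lemmas for finite losses

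We need tail bounds that remain uniform for arbitrarily rare symbols.

**Lemma 6.** *Let the nonzero values of a finitely supported random variable $\xi$ have absolute value in $[a,B]$, with $a>0$. Let $S$ be the sum of $n$ independent copies, and let $I:=\sup_{\theta\ge0}\mathbb E[1-e^{-\theta\xi}]$. With constants $c_0\in(0,1/2]$, $c$ and $C$ depending only on $a$ and $B$:*

1. *$\Pr(S\le0)\le e^{-nI}$.*
2. *If $\mathbb E\xi\le0$, then $\Pr(S\le0)\ge c_0$.*
3. *If $I\le1/2$, then $\Pr(S\le0)\ge\frac{c_0}2\exp(-nI-nI^2-C\sqrt{nI})\ge ce^{-2nI}$.*
4. *If $\mathbb E\xi\ge0$, then $2I\,\mathbb E\xi_-^2\le(\mathbb E\xi)^2\le4B^2I$.*

*Proof.* Item 1 is Chernoff's bound, since $\inf_{\theta\geq0}\mathbb Ee^{-\theta S}=(1-I)^n$.

For item 2, let $q:=\Pr(\xi>0)$. If $nq\le1/2$, then no summand is positive with probability at least $1/2$. Otherwise $v:=\operatorname{Var}S\ge nqa^2\ge a^2/2$. The centered sum $\bar S$ then satisfies
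$$\mathbb E\bar S^4\le3v^2+4B^2v\le(3+8B^2/a^2)v^2.$$
Hölder's inequality and Cauchy–Schwarz give
$$v^3/\mathbb E\bar S^4\le(\mathbb E|\bar S|)^2=4(\mathbb E\bar S_-)^2\le4v\Pr(\bar S<0).$$
This bounds $\Pr(\bar S<0)$ below, and $\bar S<0$ implies $S<0$.

For item 3, we use $1-I\ge e^{-I-I^2}$. Item 2 covers $\mathbb E\xi\le0$. If $\xi\ge0$ almost surely, then $\Pr(S\le0)=(1-I)^n$. In the remaining case the supremum is attained at some $\theta>0$ with $\mathbb E[\xi e^{-\theta\xi}]=0$. Then
$$I=\mathbb E\big[e^{-\theta\xi}(e^{\theta\xi}-1-\theta\xi)\big]\ge\tfrac12\theta^2\,\mathbb E[\xi_+^2e^{-\theta\xi}],$$
$$\mathbb E[\xi_-^2e^{-\theta\xi}]\le B\,\mathbb E[\xi_-e^{-\theta\xi}]=B\,\mathbb E[\xi_+e^{-\theta\xi}]\le\tfrac Ba\,\mathbb E[\xi_+^2e^{-\theta\xi}].$$
Tilt each summand by the density $e^{-\theta\xi}/(1-I)$, and write $\mathbb E'$ for the tilted expectation. The summands now have mean zero, and the two displays give $\mathbb E'(\theta S)^2\le4(1+B/a)nI$. By item 2 and Chebyshev's inequality, the event $\{-C\sqrt{nI}\le\theta S\le0\}$ has tilted probability at least $c_0/2$. The identity
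$$\Pr(S\le0)=(1-I)^n\,\mathbb E'[e^{\theta S};S\le0]$$
proves the first bound. The second follows from $I^2\le I/2$ and $C\sqrt{nI}\le(nI+C^2)/2$.

For item 4, the left inequality follows from $1-e^{-u}\le u-u_-^2/2$ by maximizing over $\theta$. The right one follows from $1-e^{-u}\ge u-u^2$ for $|u|\le1$, with $\theta=\mathbb E\xi/(2B^2)$. ∎

We apply Lemma 6 to $\xi=\mathbf 1\{Z=z\}[\ell(Y,\gamma')-\ell(Y,\gamma)]$ under domain $d$, with $B=\max\ell$. Then $I=I_{d,\gamma,\gamma'}(e_z)$. We call the numbers $L_d(w,\gamma')-L_d(w,\gamma)$, for $d\in\mathcal D$ and $\gamma'\ne\gamma$, the *$\gamma$-margins* of $w$. Thus $\mathbb E\xi$ is a $\gamma$-margin of $e_z$. Also, $A_{d,z}=\{\gamma\}$ exactly when $S>0$ for every $\gamma'\ne\gamma$. Define
$$\phi_z(\gamma):=\max_d\Pr(A_{d,z}\ne\{\gamma\}),\qquad F_n:=\sum_{x,z}e_z(x)\phi_z(f^*(x)),\qquad v_\gamma^\beta:=\sum_{z:\,\phi_z(\gamma)\le\beta}e_z,$$
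and put $\beta_0:=c_0/2$.

**Lemma 7.** *For every encoder, every $n\le\infty$ and every $\gamma\in\Gamma^*$:*

1. *$cF_n\le\mathcal E_n\le CF_n$.*
2. *$\|v_\gamma^\beta-\mathbf 1_{\mathcal X_\gamma}\|_\infty\le F_n/\beta$ for $0<\beta<1/2$.*
3. *If $\phi_z(\gamma)\le\beta_0$, then all $\gamma$-margins of $e_z$ are positive.*

*Proof.* For each fixed $s$ and $x$, condition (1) gives $G_n\ge c\sum_ze_z(x)\Pr(A_{s,z}\ne\{f^*(x)\})$. Averaging over $s$ and $x$ gives the lower bound in item 1. The upper bound follows from Lemma 1, because $\Delta_s\le B$ and $\Pr(|A_{s,z}|>1)\le\phi_z(f^*(x))$ for every $x$.

For item 2, Markov's inequality shows that each $x$ sends mass at most $F_n/\beta$ to symbols with $\phi_z(f^*(x))>\beta$. This proves the bound on $\mathcal X_\gamma$. Since $\beta<1/2$, a symbol has $\phi_z(\gamma)\le\beta$ for at most one $\gamma$, which proves the bound off $\mathcal X_\gamma$.

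Item 3 is immediate for $n=\infty$, and follows from Lemma 6(2) for finite $n$. ∎

### B.4 Proof of Theorem 1

**Part (a).** By Lemma 1 and (1), $\mathcal E_\infty\ge0$, with equality if and only if
$$A_{d,z}=\{f^*(x)\}\quad\text{for all }d\text{ and all }(x,z)\text{ with }e_z(x)>0.\tag{7}$$
Condition (7) implies both stated conditions. Conversely, suppose that $A_{d,z}=\{h(z)\}$ for all $d,z$. Then $h$ minimizes the risk under $p$, so
$$R[Y|Z]-R[Y|X]=\sum_{x,z}e_z(x)\Delta(x,h(z)).$$
If this vanishes, then (1) gives (7).

If $k=0$, the encoder $Z=f^*(X)$ satisfies (7). Conversely, under (7), the functions $e_z$ with $A_{d,z}=\{\gamma\}$ sum to $\mathbf 1_{\mathcal X_\gamma}$. Summing their inequalities $L_d(e_z,\gamma)<L_d(e_z,\gamma')$ gives $k_\gamma=0$.

**Part (b).** Log-loss and the Brier score have the same population minimizers. They therefore have the same $f^*$, the same sets $A_{s,z}$ at $n=\infty$, and the same ladders, described by (5).

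*Sufficiency* ($\Leftarrow$). Use the encoder (3) and let $\varepsilon\to0$. For squared loss, Lemmas 2 and 4 give $\mathcal E_\infty=O(\varepsilon)$.

For a finite loss, each $\gamma$-margin of $e_\gamma$ is dominated by its first nonzero term, which is positive. So $\phi_\gamma(\gamma)=0$ for small $\varepsilon$, and Lemma 7(1) gives $\mathcal E_\infty=O(\varepsilon)$.

For log-loss, let every ladder end with a positive constant weighting. Each label $y$ has $\gamma_y>0$ for some $\gamma\in\Gamma^*$. By (5), this $\gamma$ is a reweighted label distribution of every domain, so $p_d(y)>0$ for all $d$. All entries of the encoder are at least $c\varepsilon^{(K+1)/2}$, and hence so are all predicted probabilities, with a smaller $c$. All $A_{s,z}$ are singletons, so $\mathcal E_\infty=G_\infty$. Pairs $(x,z)$ with $z\ne f^*(x)$ contribute $O(\varepsilon\log(1/\varepsilon))$. The others contribute at most $\sum_{d,\gamma}\mathrm{KL}(\gamma\|\mu_d(\gamma))$, which tends to zero by Lemma 4.

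*Necessity* ($\Rightarrow$). For squared loss, Lemmas 2 and 5 show that $k=\infty$ implies $G_n\ge c$ for all encoders and all $n\le\infty$. For log-loss, Pinsker's inequality bounds $G_\infty$ below by a constant times its value for the Brier score.

For a finite loss, suppose that $F_n$ is below a sufficiently small constant, for some encoder and some $n\le\infty$. By Lemma 7, $v_\gamma^{\beta_0}$ is nonzero, has positive $\gamma$-margins, and lies within $F_n/\beta_0$ of $\mathbf 1_{\mathcal X_\gamma}$. The finitely many $\gamma$-margins of $\mathbf 1_{\mathcal X_\gamma}$ are thus at least $-CF_n$, and so they are nonnegative. Hence $(\mathbf 1_{\mathcal X_\gamma},v_\gamma^{\beta_0})$ is a ladder, and $k\le1$. Together with sufficiency, this also shows that $k\in\{0,1,\infty\}$ for finite losses. ∎

### B.5 Proof of Theorem 2

**Part (a)** is Lemma 2.

**Part (b).** It suffices to bound $\inf J_n$. For $k=\infty$, Lemma 5 gives $J_n\ge r_0$, and $J_n$ is bounded above.

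*Depth zero.* The encoder $Z=f^*(X)$ has $b_d=0$ and $p_d(z)>0$ for all $d,z$. So $J_n=O(1/n)$. If $Y=f^*(X)$ almost surely, then also $V_d=0$ and $J_n\le Ce^{-cn}$. Lemma 1 gives the matching lower bound. Otherwise, the hypothesis of (b) implies that some $p_d(\cdot|x)$ is not a point mass. For that $d$, every encoder satisfies
$$J_n\ge\frac{\pi_{\min}}{1+n}\sum_zp_d(z)V_d(z)\ge\frac{\pi_{\min}}{1+n}\,\mathbb E_{p_d}\big\|Y-\mathbb E_{p_d}[Y|X]\big\|^2\ge\frac cn.$$

*Positive finite depth.* Lemma 4 with $K=k$ and $\varepsilon=n^{-2/(k+3)}$ gives the upper bound.

For the lower bound, we may assume that $r=J_n$ is below a small constant. Take $\gamma,d,z$ from Lemma 5. Every $x$ in the support of $p_d$ has $f^*(x)\ne\gamma$. The hypothesis of (b) therefore gives $\mathbb E_{p_d}[\|Y-\gamma\|^2|x]\ge v_0$, for a constant $v_0>0$. So $V_d(z)\ge v_0-Cr\ge v_0/2$, and
$$\frac{v_0}2\le\kappa_d(z)\big(1+np_d(z)\big)\le Cr+Cnr^{(k+3)/2}.$$
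For small $r$, this gives $r\ge cn^{-2/(k+3)}$.

*Every depth occurs.* Take inputs $x^\circ$ and $x_j^+,x_j^-$ for $1\le j\le k$, with binary labels of means $1/2$, $3/4$ and $1/4$ respectively. Take the uniform domains on
$$\{x^\circ,x_1^+,x_1^-\},\qquad\{x_j^+,x_j^-\}\quad(j\le k),\qquad\{x_j^+,x_j^-,x_{j+1}^+\}\quad(j<k).$$
Say that domains of the last two kinds have level $j$. The predictions $3/4$ and $1/4$ have $k_\gamma=0$.

For $\gamma=1/2$, all $M_d(w_0)$ vanish and $\mathcal D_1$ consists of levels $1,\dots,k$. Suppose that $\mathcal D_j$ consists of levels $j,\dots,k$. Its two-point domains require $w(x_i^+)=w(x_i^-)$ for $i\ge j$. Its three-point domains then force these values to vanish for $i>j$, and leave the value for $i=j$ free. So $\mathcal D_{j+1}$ consists of levels $j+1,\dots,k$, and Lemma 3 gives depth $k$.

**Part (c).** Let $\Gamma_\tau$ be the restricted prediction set. Every reweighted label distribution, including each $f^*(x)$, lies in its relative interior. So $f^*$ and the ladders are those of the Brier score. On $\Gamma_\tau$ the loss is bounded, and $\mathrm{KL}(f^*(x)\|\gamma)$ is within constant factors of $\|f^*(x)-\gamma\|^2$.

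At a sampled symbol with label frequencies $\bar y$, the empirical minimizer $\hat\gamma$ is unique: unseen labels receive $\tau$, and the objective is strictly convex in the other coordinates. If $\bar y\in\Gamma_\tau$, then $\hat\gamma=\bar y$. Otherwise, convexity places $\hat\gamma$ on the relative boundary of $\Gamma_\tau$. In that case both $\|\hat\gamma-f^*(x)\|$ and $\|\bar y-f^*(x)\|$ lie between positive constants. An unsampled symbol contributes an amount of order $p(z)$ for both losses. The bounds of Lemma 1 for the two losses thus agree term by term up to constants, and the proof of Lemma 2 applies. ∎

### B.6 Proof of Theorem 3

The possible values of $k$, and the lower bound for $k=\infty$, were proved in B.4. Items 1 and 3 of Lemma 6, with a union bound over $\gamma'$, give
$$c\big(e^{-2nI_\gamma(e_z)}-e^{-n}\big)\le\phi_z(\gamma)\le|\Gamma|\,e^{-nI_\gamma(e_z)}.$$
Average this over $(X,Z)\sim p$ with $\gamma=f^*(X)$. Since $\min_xp(x)>0$, Lemma 7(1) gives the bounds in terms of $J'_n$. Below, $\lambda:=\log n/n$ and $n$ is large.

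**Depth zero.** For $Z=f^*(X)$, all $\gamma$-margins of $e_\gamma$ are positive constants. Lemma 6(4) gives $J'_n\le e^{-cn}$. Lemma 1 gives the lower bound.

**Depth one with a noisy tie.** Use (3) with $K=1$. For small $\varepsilon$, all $\gamma$-margins of $e_\gamma$ are at least $c\varepsilon$. Lemma 6(4) gives $J'_n\le\varepsilon+e^{-cn\varepsilon^2}$. Taking $\varepsilon$ to be a large multiple of $\sqrt\lambda$ proves the upper bound.

For the lower bound, we may assume $F_n\le n^{-1/4}$. Fix a noisy tie $(d,\gamma')\in T_\gamma$ and put $g(y):=\ell(y,\gamma')-\ell(y,\gamma)$. Define the linear functionals
$$M(w):=\sum_{x,y}w(x)p_d(x,y)g(y),\qquad Q(w):=\sum_{x,y}w(x)p_d(x,y)g(y)_-^2.$$
Then $M(\mathbf 1_{\mathcal X_\gamma})=0$. Because the tie is noisy, this implies $Q(\mathbf 1_{\mathcal X_\gamma})>0$.

Put $\beta_1:=n^{-1/8}\le\beta_0$. If $\phi_z(\gamma)\le\beta_1$, then Lemma 6(3) gives $I_{d,\gamma,\gamma'}(e_z)\ge c\lambda$. By Lemma 7(3), Lemma 6(4) and $Q(e_z)\le B^2$,
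$$M(e_z)\ge c\sqrt{\lambda Q(e_z)}\ge c\sqrt\lambda\,Q(e_z).$$
Summing over these symbols, and using items 2 and 3 of Lemma 7,
$$CF_n\ge M(v_\gamma^{\beta_0})\ge M(v_\gamma^{\beta_1})\ge c\sqrt\lambda\,Q(v_\gamma^{\beta_1})\ge c\sqrt\lambda\,\big(Q(\mathbf 1_{\mathcal X_\gamma})-B^2n^{-1/8}\big).$$
Hence $\mathcal E_n\ge c\sqrt\lambda$.

**Depth one without noisy ties.** Let $C_\gamma$ be the term of $\gamma$ in (2). For a tie, $I_{d,\gamma,\gamma'}(w)$ is positively homogeneous and does not depend on the values of $w$ on $\mathcal X_\gamma$. It is at most $\sum_{x\notin\mathcal X_\gamma}w(x)$, so $C_\gamma>0$ if $T_\gamma\ne\emptyset$. Some $T_\gamma$ is nonempty because $k=1$. The weighting $w_1$ of a ladder of length one has a positive margin, and hence positive $I$, for every tie. A multiple of it is therefore feasible. Thus $0<C^*<\infty$.

*Upper bound.* Choose feasible weightings $w^\gamma$ that vanish on $\mathcal X_\gamma$, and define the encoder
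$$e_\gamma:=\lambda w^\gamma+\Big(1-\lambda\sum_{\gamma'\in\Gamma^*}w^{\gamma'}\Big)\mathbf 1_{\mathcal X_\gamma}.$$
For a tie, $I_{d,\gamma,\gamma'}(e_\gamma)\ge\lambda$. All other $\gamma$-margins of $e_\gamma$ tend to positive constants. Lemma 6 gives $\phi_\gamma(\gamma)=O(1/n)$, so by Lemma 1,
$$\mathcal E_n\le\lambda\sum_{\gamma,x}w^\gamma(x)\Delta(x,\gamma)+O(1/n).$$
Taking the infimum over the $w^\gamma$ gives $\limsup_n\mathcal E_n^*/\lambda\le C^*$.

*Lower bound.* Consider any encoder with $\mathcal E_n\le(C^*+1)\lambda$, so that $F_n\le C\lambda$. For $x\in\mathcal X_\gamma$ we have $\sum_ze_z(x)\phi_z(\gamma)\le F_n$. Hence some symbol $z_\gamma$ has $\phi_{z_\gamma}(\gamma)\le F_n$. These symbols are distinct because $F_n<1/2$.

Fix a tie and put $I:=I_{d,\gamma,\gamma'}(e_{z_\gamma})$. If $I\le\lambda$, then Lemma 6(3) gives
$$C\lambda\ge\exp\big(-nI-O(\sqrt{\log n})\big).$$
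In all cases, therefore, $I\ge(1-o(1))\lambda$, uniformly over these encoders. By homogeneity, $\sum_xe_{z_\gamma}(x)\Delta(x,\gamma)\ge(1-o(1))\lambda C_\gamma$. Every source predicts $\gamma$ at $z_\gamma$ with probability at least $1-F_n$, so
$$\mathcal E_n\ge G_n\ge(1-F_n)\sum_{\gamma,x}e_{z_\gamma}(x)\Delta(x,\gamma)\ge(1-o(1))\,C^*\lambda.$$

**All cases occur** for the 0-1 loss:

- The assumptions of Ruan et al. give $k=0$.
- Take three inputs with label distributions $(0.6,0,0.4)$, $(0,0.6,0.4)$ and $(0,0,1)$. Let one domain be uniform on all three and another uniform on the first two. The second domain misses $\mathcal X_3$, but equal weights give it the label distribution $(0.3,0.3,0.4)$. So $k=1$ and no tie is noisy.
- Let two domains be uniform on three inputs, with deterministic labels $(1,0,0)$ and $(1,1,0)$. Draw the source and target independently, each equal to the second domain with probability $2/3$. Then $f^*=(1,1,0)$. The first domain has a noisy tie on $\mathcal X_1$, which the indicator of the first input breaks. So $k=1$.
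- If some domain has only one label, then $k=\infty$. ∎

### B.7 Proof of Proposition 1

**Computing the depth.** For squared loss and log-loss, use Lemma 3. A domain $d\in\mathcal D_j$ is removed exactly when the linear system $w\in\mathcal K_j$, $m_d(w)=1$ is feasible. The sets stabilize within $|\mathcal D|$ rounds.

For finite losses, $k_\gamma=0$ exactly when all $\gamma$-margins of $\mathbf 1_{\mathcal X_\gamma}$ are positive. By the argument in B.4, $k_\gamma\le1$ exactly when they are nonnegative and some $w\ge0$ has all $\gamma$-margins at least one. This is again a linear system. Otherwise $k=\infty$.

**Hardness.** We reduce from computing the size $\nu$ of a minimum vertex cover of a graph, which is NP-hard (Karp, 1972). Create an input $x_v$ for each vertex $v$, with label distribution $(0.6,0,0.4)$. Add an input $x^-$ with $(0,0.6,0.4)$ and an input $x^\circ$ with $(0,0,1)$. Let $\pi$ be uniform on pairs of the following domains:

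- for each vertex $v$, mass $1/3$ on $x_v$ and $2/3$ on $x^-$;
- for each edge $uv$, the uniform distribution on $\{x_u,x_v,x^-\}$;
- one domain uniform on $\{x_{v_0},x^-,x^\circ\}$, for a fixed vertex $v_0$.

Say that $w$ *satisfies* a domain if label 3 uniquely minimizes its weighted risk. For the domains of $v$ and of $uv$, this means respectively
$$w(x^-)<w(x_v)<4w(x^-),\qquad\tfrac12w(x^-)<w(x_u)+w(x_v)<2w(x^-).$$
No weighting satisfies the domains of $u$, $v$ and $uv$ together. The unsatisfied vertices, with one endpoint of each unsatisfied edge, thus form a vertex cover. So every weighting leaves at least $\nu$ domains unsatisfied. Since $\Delta_s(x^\circ,\gamma)=1/(3|\mathcal D|^2)$ for $\gamma\ne3$, Lemma 1 gives $\mathcal E_\infty\ge\nu/(3|\mathcal D|^2)$ for every encoder.

Conversely, fix a minimum cover. Put $w(x^-)=1$ and $w(x^\circ)=0$. Put $w(x_v)=1/2$ on the cover and $w(x_v)=5/4$ off it. Among the vertex and edge domains, exactly the $\nu$ vertex domains of the cover are unsatisfied, and each of them uniquely prefers label 2.

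Send $x^\circ$ to symbol 3. Send every other input $x$ to symbol 3 with probability $\varepsilon w(x)$, and to symbol $f^*(x)$ otherwise. For small $\varepsilon$, every source uniquely predicts label $z$ at symbol $z$, except for those $\nu$ sources at symbol 3. All minimizers are unique, so Lemma 1 gives $\mathcal E_\infty=\nu/(3|\mathcal D|^2)+O(\varepsilon)$. Therefore $\mathcal E_\infty^*=\nu/(3|\mathcal D|^2)$. ∎
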